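# NAG-GS with Variable Learning Rates: Sharp Stability Thresholds Beyond Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

NAG-GS is a stochastic optimizer obtained from a semi-implicit Gauss–Seidel discretization of a Nesterov-type flow. The stability theorem of Leplat et al. assumes a constant learning rate and a quadratic objective. We remove both assumptions. On quadratics, the whole range of stable constant steps remains stable under slowly varying schedules, with non-asymptotic bounds. For unrestricted schedules, we determine the largest safe learning rate to leading order as $L/\gamma\to\infty$, where $\gamma$ is the damping. It is $\pi(\gamma+\mu)/L$ on quadratics and $c_\star(\gamma+\mu)/L$ on all $L$-smooth $\mu$-strongly convex functions, in every dimension. The constant $c_\star\approx2.94$ is given by a scalar variational problem. More generally, we find the sharp constant for every prescribed ratio, below one, between the smallest and the largest step. The convergence proof uses a non-quadratic Lyapunov function and allows stochastic gradients. The matching counterexamples are one-dimensional.

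## 1 Introduction

Optimizers are rarely run with one learning rate from start to finish. NAG-GS (Leplat et al., 2022) allows a new step size at every iteration, but its main theorem concerns a constant step on a quadratic. Its authors leave non-asymptotic bounds and learning rate schedules for further work. This paper asks how large the steps may be when they vary and when the objective is not quadratic.

**Main contributions:**

- We extend the theorem of Leplat et al. to slowly varying schedules, up to the exact edge of stability and with non-asymptotic bounds (Theorem 1).
- We prove convergence on all smooth strongly convex functions, under every schedule in a given interval, up to an asymptotically sharp threshold (Theorem 2, our main result).
- We find the sharp threshold for quadratics as well, and prove that it is strictly larger.

**Organization:**

- Section 1.1 recalls the method and its known stability range.
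- Section 2 states the results, and Section 3 specializes them to $\gamma=\mu$.
- Section 4 discusses earlier work. All proofs are in Appendix A.

### 1.1 Preliminaries

Let $0<\mu<L$. We write $\mathcal S$ for the class $\mathcal S^{1,1}_{L,\mu}$ of $\mu$-strongly convex functions on $\mathbb R^n$ with $L$-Lipschitz gradient, and $\mathcal Q\subset\mathcal S$ for the quadratic ones. The minimizer is $x^\star$. With damping $\gamma\ge\mu$ and a deterministic schedule $\alpha_k>0$, NAG-GS reads

$$x_{k+1}=\frac{x_k+\alpha_kv_k}{1+\alpha_k},\qquad 
v_{k+1}=\frac{\gamma v_k+\alpha_k\mu x_{k+1}-\alpha_k(\nabla f(x_{k+1})+\xi_k)}{\gamma+\alpha_k\mu}.\tag{1}$$

The noise $\xi_k$ has zero mean given the past, and $\mathbb E\|\xi_k\|^2\le\sigma_k^2$. The Brownian model of Leplat et al. (2022) is the case $\sigma_k^2=n\gamma^2\sigma^2/\alpha_k$. Set

$$r=\frac\mu\gamma,\qquad\Omega=\sqrt{(\gamma-\mu)^2+4\gamma L},\qquad\alpha^*=\frac{\gamma+\mu+\Omega}{L-\mu}.$$

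Theorem 1 of Leplat et al. (2022) states that (1) is convergent on $\mathcal Q$ for a constant step $\alpha\le\alpha^*$. The revised paper (Leplat et al., rev., Theorem 3.1) gives the exact range: the iteration matrix has spectral radius below one for all curvatures in $[\mu,L]$ if and only if

$$4\gamma+2(\gamma+\mu)\alpha-(L-2\mu)\alpha^2>0.\tag{2}$$

We write this range as $(0,\alpha_{\rm crit})$, with $\alpha_{\rm crit}=\infty$ when $L\le2\mu$. The left side of (2) equals $\mu(\alpha^*)^2$ at $\alpha^*$, so $\alpha^*<\alpha_{\rm crit}$.

## 2 Model and Theory

### 2.1 Convergence under a schedule

Let $t_k=\sum_{j<k}\alpha_j$ and $E_k=f(x_k)-f(x^\star)+\frac\gamma2\|v_k-x_k\|^2$. We call a run *$(K,\rho)$-convergent* if, for all $k$ and all initial points,

$$\mathbb E\,E_k\le K\Big(e^{-\rho t_k}E_0+\frac1\gamma\sum_{j<k}e^{-\rho(t_k-t_{j+1})}\alpha_j^2\sigma_j^2\Big).\tag{3}$$

Without noise, this is linear convergence in the time $t_k$. For bounded steps and Brownian noise, it gives bounded second moments. If $\sigma_k$ is bounded, $\alpha_k\to0$ and $t_k\to\infty$, it gives $\mathbb E\,E_k\to0$.

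### 2.2 Convergence analysis of the quadratic case

For $f(x)=\frac12x^\top Ax$, put $B=(A-\mu I)/\gamma$ and

$$Q_\alpha(x,v)=\langle Bx,x+\alpha v\rangle+\Big(1+\frac{1+r}2\alpha\Big)\|v\|^2,\qquad\theta_\pm=\frac{\Omega\pm(\gamma+\mu)}{4\gamma}.$$

Note that $\theta_-=1/\alpha^*$.

**Theorem 1.** *Let $f(x)=\frac12x^\top Ax$ belong to $\mathcal Q$, and let $\gamma\ge\mu$.*

*(a) For every $\bar\alpha<\alpha_{\rm crit}$ there are $\rho,C>0$, depending only on $\mu,L,\gamma,\bar\alpha$, with the following property. If $\alpha_k\le\bar\alpha$ and, for some $M\ge0$,*

$$\sum_{i=j}^{k-1}|\alpha_{i+1}-\alpha_i|\le\rho\,(t_k-t_j)+M\quad\text{for all }j<k,$$

*then NAG-GS is $(Ce^{CM},\rho)$-convergent.*

*(b) If $\alpha_k<\alpha^*$ for all $k$, the noiseless iterates satisfy*

$$Q_{\alpha_{k+1}}(x_{k+1},v_{k+1})\le\max\Big\{\frac{1+\theta_+\alpha_{k+1}}{1+\theta_+\alpha_k},\frac{1-\theta_-\alpha_{k+1}}{1-\theta_-\alpha_k}\Big\}\frac{Q_{\alpha_k}(x_k,v_k)}{(1+r\alpha_k)^2}.$$

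*If the schedule is also nonincreasing, then*

$$\|v_k\|^2\le\frac{Q_{\alpha_0}(x_0,v_0)}{1-\alpha_0/\alpha^*}\prod_{j<k}(1+r\alpha_j)^{-2}.$$

**Remark 1.** Constant schedules in (a) recover the convergence results of Section 1.1. Every schedule of bounded variation is covered, including a warm-up followed by a decay. The product in (b) is the exact decay of $\|v_k\|^2$ along an eigenvector with eigenvalue $\mu$.

### 2.3 Convergence analysis of the general case

We now drop all regularity of the schedule. For $\vartheta\in[0,1)$, a *$(\vartheta,\bar\alpha)$-schedule* is any sequence of positive numbers in $[\vartheta\bar\alpha,\bar\alpha]$. For $\vartheta=0$, the only restriction is the cap $\bar\alpha$.

A *profile* is a solution of $\ddot\varphi=-\nu(t)\varphi$, $\varphi(0)=1$, $\dot\varphi(0)=0$, on the interval $[0,T]$ that ends at its first zero, where $\nu:[0,T]\to(0,1]$ is continuous. Define

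$$\Lambda(\vartheta)=\sup_{\text{profiles }\varphi}\ \frac{\int_0^T\max_{\chi\in[\vartheta,1]}\chi\,(\dot\varphi^2-\ddot\varphi^2)\,dt}{\int_0^T\varphi^2\,dt},\qquad 
c_{\mathcal S}(\vartheta)=\frac2{\Lambda(\vartheta)},\qquad c_{\mathcal Q}(\vartheta)=\frac\pi{1-\vartheta}.\tag{4}$$

One may think of $\varphi$ as the velocity over a quarter of an oscillation, $\nu$ as the curvature divided by $L$, and $\chi$ as the step divided by $\bar\alpha$. The quotient compares the energy injected by the discretization with the energy removed by friction.

**Theorem 2.** *Let $\vartheta\in[0,1)$, $\gamma\ge\mu$ and $\mathcal C\in\{\mathcal S,\mathcal Q\}$.*

*(a) There is $C=C(\vartheta)$ with the following property. Let $\tau\in(0,1)$, $L/\gamma\ge C/\tau^2$ and*

$$\bar\alpha=(1-\tau)\,c_{\mathcal C}(\vartheta)\,\frac{\gamma+\mu}L.$$

*Then NAG-GS is $(C/r,\ \tau r/12)$-convergent in every dimension, for every $f\in\mathcal C$ and every $(\vartheta,\bar\alpha)$-schedule.*

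*(b) Let $\tau>0$ and $\bar\alpha=(1+\tau)\,c_{\mathcal C}(\vartheta)(\gamma+\mu)/L$, with $L/\gamma$ sufficiently large in terms of $\vartheta$ and $\tau$. Then there are a one-dimensional $f\in\mathcal C$, a start $x_0=v_0$ and a $(\vartheta,\bar\alpha)$-schedule with $\inf_k\alpha_k>0$ for which the noiseless iterates do not converge to $x^\star$.*

*(c) The constants satisfy*

$$\max\{2,8\vartheta\}<c_{\mathcal S}(\vartheta)<\min\Big\{c_{\mathcal Q}(\vartheta),\frac{16}{3-\vartheta}\Big\}.$$

**Remark 2 (The constant for $\vartheta=0$).** Let $y$ solve $y''''+y''+\Lambda y=0$ with $(y,y',y'',y''')(0)=(0,1,0,-\frac12)$, and put $s=y'/y$, $m=-2y''/y$. Appendix A.4 shows that, for $\Lambda=\Lambda(0)$, there is a time $t$ at which

$$s^2=m-m^2/4,\qquad m=\Lambda(1+s\arctan s).$$

Numerically, $t\approx0.932$ and $\Lambda(0)\approx0.680$, so $c_\star=c_{\mathcal S}(0)\approx2.94$. No proof uses these decimals.

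**Remark 3 (Updated damping).** Under the rule $\gamma_{k+1}=(\gamma_k+\alpha_k\mu)/(1+\alpha_k)$, we have $\gamma_k\to\mu$ whenever $t_k\to\infty$. The proof of (a) tolerates relative changes of the damping of size $\gamma/L$. Hence (a), with $\gamma=\mu$, applies to this rule from some iteration on.

The proofs are arranged as follows:

- Appendix A.1 proves Theorem 1.
- Appendix A.2 derives an energy balance, which Appendix A.3 applies to quadratics.
- Appendix A.4 solves the scalar problem (4), and Appendix A.5 turns its solution into a Lyapunov function in dimension $n$.
- Appendix A.6 constructs the non-quadratic counterexample.

## 3 The Case $\gamma=\mu$

Let $\kappa=L/\mu$. Table 1 lists caps below which noiseless NAG-GS converges whenever $t_k\to\infty$.

**Table 1:** Safe learning rates for $\gamma=\mu$ and large $\kappa$.

| Class | Steps | Cap | Status | Source |
|---|---|---|---|---|
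| $\mathcal Q$ | constant | $2/(\sqrt{\kappa-1}-1)$ | exact | Leplat et al. (rev.) |
| $\mathcal Q$ | bounded variation | $2/(\sqrt{\kappa-1}-1)$ | exact | Theorem 1 |
| $\mathcal Q$ | arbitrary | $(2\pi+o(1))/\kappa$ | sharp | Theorem 2 |
| $\mathcal S$ | arbitrary | $1/\kappa$ | sufficient | from Luo & Chen (2021) |
| $\mathcal S$ | arbitrary | $(2c_\star+o(1))/\kappa\approx5.88/\kappa$ | sharp | Theorem 2 |

Since $\alpha^*\sim2/\sqrt\kappa$, some restriction on the schedule in Theorem 1 is necessary. Without one, the safe range on quadratics shrinks by a factor asymptotic to $\sqrt\kappa/\pi$.

## 4 Related Works

The deterministic scheme is due to Luo & Chen (2021). For $\gamma=\mu$ it is the quasi-monotone method studied by Wilson et al. (2021). In that case, Luo and Chen's estimate for $\mathcal L_k=f(x_k)-f(x^\star)+\frac\mu2\|v_k-x^\star\|^2$ reads
$$(1+\alpha_k)\mathcal L_{k+1}\le\mathcal L_k+\frac{\alpha_k^2}{2\mu}\|\nabla f(x_{k+1})\|^2.$$
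It yields the cap $1/\kappa$ in Table 1, the best earlier bound we know for arbitrary schedules. Besides (2), Leplat et al. (rev.) prove an $O(1/k)$ bound for $\alpha_k=2/(k+2)$ when the stochastic gradients have bounded second moment.

Leplat et al. (rev.) also observe that NAG-GS is a heavy-ball iteration. For constant parameters on $\mathcal S$, Ghadimi et al. (2015) give a convergence region. Goujaud et al. (2023) and Fotopoulos et al. (2026) construct cycles, and Pasechnyuk-Vilensky & Takáč (2026) give an exact convergence criterion. Hernanz (2026) identifies the critical value $8$ of the effective step, which in our variables is $\alpha L/(\gamma+\mu)$ to leading order. By Theorem 2(c), this value is the limit of $c_{\mathcal S}(\vartheta)$ as $\vartheta\to1$. His Lyapunov function adds a gradient–velocity product to the energy, and our corrector is a non-quadratic replacement for that term. Varying steps are studied by Padmanabhan & Seiler (2022) for gradient descent. Ma & Zhang (2026) bound the performance of the best heavy-ball schedule, whereas we study the worst one.

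That varying steps can destabilize leapfrog-type integrators is known from Skeel (1993). Piché (1998) and Richardson & Finn (2011) explain it as parametric resonance, and Piché asks about safe amplitudes and nonlinear equations. Our quadratic counterexample uses this mechanism. Theorem 1(a) adapts the classical argument for slowly varying systems (Desoer, 1970). Correcting an energy by a small oscillating term is standard in averaging theory. Finding the worst switching law through a Hamilton–Jacobi equation is standard for switched systems (Margaliot, 2006).

## 5 Conclusion and Further Works

We have extended the stability theory of NAG-GS to variable learning rates and to all smooth strongly convex objectives, with sharp leading constants. Theorem 2 is asymptotic in $L/\gamma$, and we have not computed $C(\vartheta)$. The exact threshold at a fixed condition number remains open, as does the optimal rate below the threshold.

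## A Convergence and Stability Analysis: Details

A superscript $+$ denotes the value after one step, and $\Delta$ denotes the increment over a noiseless step. We write $a_+=\max\{a,0\}$.

### A.1 Proof of Theorem 1

**(a)** Along an eigenvector of $A$ with eigenvalue $\lambda$, the iteration matrix is $I+\alpha G$, where $G=G(\alpha,\lambda)$ is smooth on $[0,\bar\alpha]\times[\mu,L]$. Consider

$$G^\top P+PG+\alpha G^\top PG=-I.$$

For $\alpha>0$ this is a discrete Lyapunov equation for $I+\alpha G$, which is stable by (2). For $\alpha=0$ it is a continuous Lyapunov equation for a matrix with trace $-1-r<0$ and determinant $\lambda/\gamma>0$. In both cases the solution is unique and positive definite. By Cramer's rule and compactness, $P(\alpha,\lambda)$ is Lipschitz and uniformly positive definite.

Summing these forms over an eigenbasis gives a form $\Phi_\alpha(x,v)$ that is uniformly equivalent to the energy $E$. For some $c_1,C_1>0$, it satisfies

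$$\mathbb E\,\Phi_{\alpha_k}(x_{k+1},v_{k+1})\le e^{-c_1\alpha_k}\,\mathbb E\,\Phi_{\alpha_k}(x_k,v_k)+C_1\alpha_k^2\sigma_k^2,\qquad\Phi_{\alpha'}\le e^{C_1|\alpha'-\alpha|}\Phi_\alpha.$$

Iterating gives (3) with $\rho=c_1/(1+C_1)$.

**(b)** Along an eigenvector of $B$ with eigenvalue $\beta\in[0,(L-\mu)/\gamma]$, we have $x=(1+\alpha)x^+-\alpha v$ and $(1+r\alpha)v^+=v-\alpha\beta x^+$. Expanding in $(x^+,v)$ gives

$$Q_\alpha(x,v)-(1+r\alpha)^2Q_\alpha(x^+,v^+)=\tfrac12(1-r)\alpha\beta\big(4+2(1+r)\alpha-\alpha^2\beta\big)(x^+)^2.$$

The factor $4+2(1+r)\alpha-\alpha^2\beta$ is at least $4(1+\theta_+\alpha)(1-\theta_-\alpha)>0$. Thus the right side is nonnegative.

Write $Q_\alpha=Q_0+\alpha Q'$. In the variables $(\sqrt\beta x,v)$, the form $Q_0$ is the squared norm and $Q'$ has eigenvalues $\frac14\big(1+r\pm\sqrt{(1+r)^2+4\beta}\big)$. Hence $-\theta_-Q_0\le Q'\le\theta_+Q_0$. Since $(1+\theta\alpha')/(1+\theta\alpha)$ is monotone in $\theta\in[-\theta_-,\theta_+]$, the first claim follows.

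For a nonincreasing schedule, the maximum in that claim is its second entry, and these entries telescope. The bound $Q_{\alpha_k}\ge(1-\theta_-\alpha_k)\|v\|^2$ finishes the proof. □

### A.2 Energy balance

Write $\bar\alpha=c(\gamma+\mu)/L$ and introduce

$$\epsilon=\sqrt{\gamma/L},\qquad F=\frac{f-f(x^\star)}L,\qquad u=\nabla F(x),\qquad p=\epsilon(v-x),\qquad\mathcal E=F(x)+\tfrac12\|p\|^2=\frac EL,$$

$$\eta=(1+r)\epsilon,\qquad h=\alpha/\epsilon,\qquad\bar h=\bar\alpha/\epsilon=c\eta,\qquad\chi=h/\bar h\in[\vartheta,1].$$

Implied constants depend only on $\vartheta$ in the proof of Theorem 2(a), and on $\vartheta,\tau$ in the proof of Theorem 2(b). We take $\epsilon$ small. Then $h=O(\epsilon)$ and $\alpha=O(\epsilon^2)$, and (1) becomes

$$x^+=x+h_1p,\qquad p^+=\big(1-\epsilon(1+\tilde r)h_1\big)p-h_2\,(u^++\xi/L),\tag{5}$$

where $h_1=h/(1+\alpha)$, $h_2=h/(1+r\alpha)$ and $\tilde r=r/(1+r\alpha)$. The proof of (a) uses only that $h_1/h$, $h_2/h$ and $\tilde r/r$ are $1+O(\epsilon^2)$. This remains true if the damping in (1) is $\gamma(1+O(\epsilon^2))$, which justifies Remark 3.

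Put $D=F(x)-F(x^+)-\langle u^+,x-x^+\rangle$ and $w=(u^+-u)/h_1$. Since $F$ is convex and $1$-smooth, the standard inequalities (Nesterov, 2018, Theorem 2.1.5) give

$$\|u\|^2\le2F(x),\qquad\|w\|^2\le\langle p,w\rangle,\qquad\tfrac12h_1^2\|w\|^2\le D\le\tfrac12h_1^2\|p\|^2.\tag{6}$$

**Lemma 1.** *A noiseless step satisfies*

$$\Delta\mathcal E=\tfrac12h^2\|u\|^2-D-\eta h\|p\|^2+O(\epsilon\alpha\mathcal E).$$

*In particular, $|\Delta\mathcal E|=O(\epsilon^2\mathcal E)$.*

*Proof.* Let $b=1-\epsilon(1+\tilde r)h_1$. By (5),

$$\Delta\mathcal E=-D+(h_1-bh_2)\langle u^+,p\rangle-\tfrac12(1-b^2)\|p\|^2+\tfrac12h_2^2\|u^+\|^2.$$

Here $h_1-bh_2=O(\epsilon^2h)=O(\epsilon\alpha)$, $\ \frac12(1-b^2)=\eta h+O(\epsilon^2\alpha)$ and $\|u^+\|^2=\|u\|^2+O(\epsilon\mathcal E)$. □

The term $\frac12h^2\|u\|^2-D$ changes sign along an oscillation. We absorb it with a corrector $W$.

**Lemma 2.** *Suppose that $|W(x,p)|=O(\mathcal E)$, that $\nabla_pW$ is $O(1/\epsilon)$-Lipschitz in $p$, and that every admissible noiseless step satisfies*

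$$\Delta\big(\mathcal E+\tfrac12\bar hW\big)\le-\tau\alpha\|p\|^2+O(\epsilon\alpha\mathcal E)\tag{7}$$

*for some $\tau\in(0,1)$. If $\epsilon/\tau$ is small enough, NAG-GS is $(O(1/r),\tau r/12)$-convergent.*

*Proof.* Translate so that $x^\star=0$, and let

$$N=\epsilon\langle x,p\rangle+\tfrac12\epsilon^2\|x\|^2=\tfrac12\|\epsilon x+p\|^2-\tfrac12\|p\|^2.$$

By (5),

$$\Delta N\le\epsilon h_1\|p\|^2-\epsilon^2\tilde rh_1\langle x^+,p\rangle-\epsilon h_2\langle x^+,u^+\rangle.$$

Strong convexity gives $\langle x^+,u^+\rangle\ge F(x^+)+\frac12r\epsilon^2\|x^+\|^2$. Young's inequality for the middle term then yields

$$\Delta N\le\epsilon\Big(h_1+\frac{\tilde r^2h_1^2}{2rh_2}\Big)\|p\|^2-\epsilon h_2F(x^+)\le\alpha\big(2\|p\|^2-\mathcal E\big)+O(\epsilon\alpha\mathcal E).$$

Let $V=\mathcal E+\frac12\bar hW+\frac12\tau N$. By (7), $\Delta V\le-\tau\alpha\mathcal E/4$ when $\epsilon/\tau$ is small. From $-\mathcal E\le N\le2\mathcal E/r$ we get $\mathcal E/3\le V\le3\mathcal E/r$. A noiseless step therefore multiplies $V$ by at most $1-\tau r\alpha/12$.

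The noise changes only $p^+$, by the centered vector $-h_2\xi/L$, and $\nabla_pV$ is $O(1)$-Lipschitz in $p$. Hence

$$\mathbb E\,V_{k+1}\le e^{-\tau r\alpha_k/12}\,\mathbb E\,V_k+O\big(\alpha_k^2\sigma_k^2/(\gamma L)\big).$$

Iterating and multiplying by $L$ gives (3). □

### A.3 Proof of Theorem 2(a) and (b) for quadratics

From now on $\delta=1-\vartheta$. Write $F=\frac12\sum_i\nu_ix_i^2$ with $\nu_i\in(0,1]$, and put $X_i=\sqrt{\nu_i}\,x_i$. Define

$$\psi(\theta)=\int_0^\theta\Big(\frac2\pi\cos^2t-(-\cos2t)_+\Big)dt,\qquad\Phi(R\cos\theta,R\sin\theta)=R^2\psi(\theta).$$

The integrand is Lipschitz and has mean zero. So $\psi$ is periodic and $\nabla\Phi$ is Lipschitz.

Let $R_i^2=p_i^2+X_i^2$. Up to an error $O(\epsilon hR_i)$, one step rotates $(p_i,X_i)$ by the angle $h\sqrt{\nu_i}$. Therefore

$$\Delta\Phi(p_i,X_i)=h\sqrt{\nu_i}\Big(\frac2\pi p_i^2-(X_i^2-p_i^2)_+\Big)+O(\epsilon hR_i^2),$$

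$$\Delta\langle u,p\rangle=h\sum_i\nu_i(p_i^2-X_i^2)+O(\epsilon h\mathcal E).$$

Take $W=\vartheta\langle u,p\rangle+\delta\sum_i\sqrt{\nu_i}\,\Phi(p_i,X_i)$. Since $D=\frac12h_1^2\sum_i\nu_ip_i^2$, Lemma 1 gives

$$\Delta\big(\mathcal E+\tfrac12\bar hW\big)=\frac{h\bar h}2\sum_i\nu_i\Big[(\chi-\vartheta)(X_i^2-p_i^2)-\delta(X_i^2-p_i^2)_++\frac{2\delta}\pi p_i^2\Big]-\eta h\|p\|^2+O(\epsilon\alpha\mathcal E).\tag{8}$$

**(a)** The first two terms in the bracket have a nonpositive sum. For $c=(1-\tau)\pi/\delta$, (8) implies (7), because $\eta h\ge\alpha$. Lemma 2 applies.

**(b)** Let $c=(1+\tau)\pi/\delta$, $F=x^2/2$ and $x_0=v_0\ne0$. Choose $\chi=1$ when $x^2>p^2$, and $\chi=\max\{\vartheta,\epsilon\}$ otherwise. The right side of (8) is then $\tau\eta hp^2+O(\epsilon\alpha\mathcal E)$. So

$$V=\mathcal E+\tfrac12\bar hW-\tfrac12\tau\eta\,xp=(1+O(\epsilon))\,\mathcal E$$

satisfies $\Delta V=\tau\eta h\mathcal E+O(\epsilon\alpha\mathcal E)\ge\tau\alpha V/2$. The steps are bounded below, so the energy grows exponentially. Since $p=(x^+-x)/h_1$, the iterates are unbounded. □

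### A.4 The one-dimensional problem

For $m>0$ and $\chi\in[0,1]$, let

$$H_\chi(m)=\max_{0\le\nu\le1}(m\nu-\chi\nu^2)=\begin{cases}m^2/(4\chi),&m\le2\chi,\\ m-\chi,&m\ge2\chi.\end{cases}$$

The unique maximizer is $\nu_\chi(m)=H_\chi'(m)=\min\{1,m/(2\chi)\}$, with $\nu_0=1$. For a function $U(s)$ with derivative $m=U'$, put

$$R_\chi=s^2m-2sU+\chi s^2+H_\chi(m).$$

**Lemma 3.** *There are $\Lambda\in(\frac14,H_\vartheta(1))$, $s_1>0$ and $U\in C^1[0,\infty)$ such that:*

1. *$R_\vartheta=\Lambda\ge R_1$ on $[0,s_1]$, and $R_1=\Lambda\ge R_\vartheta$ on $[s_1,\infty)$.*
2. *$\vartheta<m(0)\le m(s)\le m(s_1)<2\sqrt\Lambda<2$, and $H_\vartheta(m(0))=\Lambda$.*
3. *$\vartheta s\le U(s)\le s\min\{1,m(s)\}$.*
4. *$1<m(s)\le1+(\Lambda-\frac14)/(3s^2)$ for $s\ge s_1$.*

*Proof.* We have $\frac14<H_\vartheta(1)\le1$. For each $\Lambda\in[\frac14,H_\vartheta(1)]$ we build two branches, and then choose $\Lambda$ so that they match. Put $d=\Lambda-\frac14$.

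*Inner branch.* Solve

$$U'=m,\qquad m'=\frac{2(U-\vartheta s)}{s^2+\nu_\vartheta(m)},\qquad U(0)=0,\qquad H_\vartheta(m(0))=\Lambda.\tag{9}$$

Here $\vartheta<m(0)\le1$. It follows that $m'>0$ for $s>0$ and that $\nu_\vartheta(m)\ge\frac12$. The solution is global, strictly convex and continuous in $\Lambda$. By (9), $R_\vartheta'=0$, so $R_\vartheta=\Lambda$. For $\vartheta=0$, the solution has $m=\Lambda(1+s\arctan s)$.

*Outer branch.* Consider

$$s\Big(s^2+\frac m2\Big)m'=Y,\qquad Y=s^2(m-1)+\frac{m^2}4-\Lambda,\qquad U=s+\frac Y{2s}.\tag{10}$$

Differentiating $2sU=2s^2+Y$ shows that $U'=m$. Moreover, $R_1=\Lambda$ whenever $0<m\le2$.

To start at $s=\infty$, take $y$ as in Remark 2. It has the first integral $2y'y'''-(y'')^2+(y')^2+\Lambda y^2=0$. For small $t>0$, the functions $s=y'/y$ and $m=-2y''/y$ thus satisfy $ds/dt=-(s^2+m/2)$ and $s\,dm/dt=-Y$, which is (10). Taylor expansion gives $m=1+d/(3s^2)+O(s^{-4})$, so $Y\to-2d/3$ as $s\to\infty$.

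If $d=0$, the branch is $m=1$, $U=s$. If $d>0$, continue it towards smaller $s$. As long as $Y<0$, the function $m$ is decreasing in $s$ and $1<m<2\sqrt\Lambda$. At a largest zero of $Y$ we would have $Y'=2s(m-1)>0$, which is impossible because $Y<0$ to its right. So the branch exists on $(0,\infty)$, with $Y<0$ and $U<s$. It depends continuously on $\Lambda$, including at $d=0$.

By (10), $s^3m'\ge Y\ge s^2(m-1)-d$, that is, $((m-1)/s)'\ge-d/s^4$. Integrating to infinity gives $m-1\le d/(3s^2)$.

*Switching point.* On either branch, let

$$\Sigma=R_1-R_\vartheta=\delta s^2-(H_\vartheta-H_1)(m),\qquad\Sigma'=2\delta s-(\nu_\vartheta-\nu_1)(m)\,m'.$$

On the outer branch, $\Sigma'>0$ and $\Sigma\to\infty$ at infinity. Also $\Sigma\le\delta s^2-H_\vartheta(1)+\frac14<0$ near zero. Hence $\Sigma$ has a unique zero $s_1$ on this branch, and $s_1$ is continuous in $\Lambda$.

*Matching.* For $\Lambda=H_\vartheta(1)$, we have $m_{\rm in}(0)=1$, so $U_{\rm in}(s_1)>s_1>U_{\rm out}(s_1)$.

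For $\Lambda=\frac14$, we claim that $U_{\rm in}(s_1)<s_1=U_{\rm out}(s_1)$. Otherwise, since $m_{\rm in}(0)<1$, there is $s\in(0,s_1]$ with $U_{\rm in}(s)=s$. Strict convexity gives $m_{\rm in}(s)>1$, and we obtain the contradiction

$$\tfrac14=R_\vartheta(s)>H_\vartheta(1)-\delta s^2\ge H_\vartheta(1)-\delta s_1^2=\tfrac14.$$

Thus $U_{\rm in}(s_1)=U_{\rm out}(s_1)$ for some intermediate $\Lambda$. Both branches satisfy $R_\vartheta=\Lambda$ at $s_1$, and $R_\vartheta$ is strictly increasing in $m$, so their derivatives agree there too. Let $U$ be the inner branch up to $s_1$ and the outer branch beyond it.

On $[0,s_1]$, convexity gives $U\le sm$ and $U\le sU(s_1)/s_1\le s$. By (9), $m'\le2\delta s/\nu_\vartheta(m)$ there. Hence $\Sigma'\ge0$, and so $\Sigma\le0$, on $[0,s_1]$. The other claims follow directly from the properties of the two branches. □

**Lemma 4.** *The number $\Lambda$ of Lemma 3 equals $\Lambda(\vartheta)$, and*

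$$\Lambda>\frac{2\delta}\pi>\frac{5\delta}8,\qquad\Lambda>\frac14+\frac\delta8,\qquad\Lambda\ge\frac{1+\delta^2}4.\tag{11}$$

*Proof.* Along a profile, put $s=-\dot\varphi/\varphi$, so that $\dot s=\nu+s^2$. The function $\varphi^2U(s)$ lies between $0$ and $-\varphi\dot\varphi$, so it vanishes at both ends of $[0,T]$. Adding its derivative to the integrand gives, for any measurable $\chi(t)\in[\vartheta,1]$,

$$\int_0^T\chi(\dot\varphi^2-\ddot\varphi^2)\,dt=\int_0^T\varphi^2\big[s^2m-2sU+\chi s^2+m\nu-\chi\nu^2\big]dt.\tag{12}$$

The bracket is affine in $\chi$, so it is at most $\max\{R_\vartheta,R_1\}=\Lambda$. Hence $\Lambda(\vartheta)\le\Lambda$.

The bracket equals $\Lambda$ if $(\chi,\nu)=(\vartheta,\nu_\vartheta(m))$ for $s<s_1$ and $(\chi,\nu)=(1,m/2)$ for $s>s_1$. This $\nu(s)$ takes values in $[\frac12,1]$ and tends to $\frac12$ at infinity. Make it continuous by linear interpolation on $|s-s_1|\le\zeta$. The time change $dt=ds/(\nu+s^2)$ then defines a profile. Its bracket is bounded, and equals $\Lambda$ outside a time interval of length at most $4\zeta$. Since $s\le\tan t$ for $t<\pi/2$, we have $\int\varphi^2\ge\pi/4$. Letting $\zeta\to0$ gives $\Lambda(\vartheta)\ge\Lambda$.

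For $\varphi=\cos t$, the quotient in (4) is $2\delta/\pi$. It is strictly below $\Lambda$, because for $s>\max\{1,s_1\}$ the maximizing $\chi$ is $1$ and $\nu=1\ne m/2$.

For $\varphi=\cos\theta$ with $\theta=t/\sqrt2$, we have $\dot\varphi^2-\ddot\varphi^2=\frac18-\frac38\cos2\theta$. Choosing $\chi=\vartheta$ for $\theta<\pi/5$ and $\chi=1$ otherwise gives

$$\Lambda\ge\frac14+\delta\Big(\frac{3\sin(2\pi/5)}{4\pi}-\frac1{10}\Big)>\frac14+\frac\delta8,$$

since $\sin(2\pi/5)>0.95$. The last bound in (11) follows from this one if $\delta\le\frac12$, and from $\Lambda>5\delta/8$ if $\delta\ge\frac12$. □

Theorem 2(c) follows from (11) and from $\Lambda<H_\vartheta(1)\le\min\{1,1/(4\vartheta)\}$.

### A.5 Extension to the $n$-dimensional case

In dimension one, (12) suggests the corrector $p^2U(u/p)$. In higher dimension, $p$ and $u$ need not be parallel. We split their Gram matrix into a rank-one part and a multiple of a fixed matrix, and treat the two parts separately.

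Extend $U$ to an odd function on $\mathbb R$. Then $m$ and $R_\chi$ are even. For a symmetric $2\times2$ matrix $\Gamma$, put

$$Z(\Gamma)=\big(\tfrac12\Gamma_{22}-\tfrac14\Gamma_{11},\ \Gamma_{12}\big),\qquad\Gamma_s=\begin{bmatrix}1&s\\ s&s^2\end{bmatrix},\qquad\Gamma_\circ=\begin{bmatrix}1&0\\0&1/2\end{bmatrix}.$$

The kernel of $Z$ is spanned by $\Gamma_\circ$. The parabola $z(s)=Z(\Gamma_s)=(s^2/2-1/4,\,s)$ meets every ray from the origin exactly once, except the positive first axis. Define $\Psi(a\,z(s))=aU(s)$ for $a\ge0$, and $\Psi=0$ on that axis. Set

$$e=\frac{2(sm-U)}{s^2+1/2},\qquad\ell=m-se.$$

Then $(e,\ell)\cdot z=U$ and $(e,\ell)\cdot z'=m$. Since $z$ and $z'$ are independent, $\nabla\Psi(a\,z(s))=(e(s),\ell(s))$ for $a>0$. By Lemma 3, $e$ and $\ell$ are bounded and $|\Psi(Z_1,Z_2)|\le|Z_2|$. Hence $\Psi$ is Lipschitz on $\mathbb R^2$.

For $\chi\in\{\vartheta,1\}$, put $\lambda=(m-2\chi)_+\in[0,2]$ and $b=\chi+\lambda$. Define the linear functional

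$$\mathcal K_{s,\chi}(\Gamma)=\frac{(\ell+\lambda)^2\Gamma_{11}+2e(\ell+\lambda)\Gamma_{12}+e^2\Gamma_{22}}{4b}+\frac e2\Gamma_{12}+(\chi-\ell)\Gamma_{22}-\Lambda\Gamma_{11}.$$

Its coefficients are bounded, because $b\ge m/2\ge\Lambda/2$.

**Lemma 5.** *If $\Gamma\succeq0$ and $Z(\Gamma)=a\,z(s)$ with $a\ge0$, then $\mathcal K_{s,\chi}(\Gamma)\le0$.*

*Proof.* We have $\Gamma=a\Gamma_s+a'\Gamma_\circ$, and testing against the vector $(s,-1)$ shows that $a'\ge0$. Using $\ell+se=m$ and $(m+\lambda)^2/(4b)=H_\chi(m)$, we find

$$\mathcal K_{s,\chi}(\Gamma_s)=R_\chi-\Lambda\le0,\qquad
\mathcal K_{s,\chi}(\Gamma_\circ)=H_\chi(m)-\frac{m-\chi}2+\frac{e(\chi s-U)}{2b}-\Lambda.$$

It remains to show that the second expression is nonpositive. By symmetry and continuity we may assume $s>0$, so that $e\ge0$. For $\chi=\vartheta$ its third term is nonpositive by Lemma 3(3), and only the first two terms need a bound.

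*Case $\chi=\vartheta$, $m\le2\vartheta$.* The first two terms sum to

$$\frac\vartheta4+\frac{(m-\vartheta)^2}{4\vartheta}\le\frac m4\le\frac{\sqrt\Lambda}2\le\Lambda.$$

*Case $\chi=\vartheta$, $m>2\vartheta$.* They sum to $(m-\vartheta)/2$. Let $m_1=m(s_1)\ge m$. The equation $\Sigma(s_1)=0$ reads

$$\delta s_1^2=m_1-\vartheta-\frac{m_1^2}4=\frac{\delta m_1}2+\Big(\frac{m_1}2-\vartheta\Big)\Big(1-\frac{m_1}2\Big).$$

So $s_1^2\ge\frac12$. By Lemma 3(4) and (11),

$$m-\vartheta\le\delta+\tfrac23\big(\Lambda-\tfrac14\big)\le\tfrac56\delta+\tfrac23\Lambda\le2\Lambda.$$

*Case $\chi=1$.* Here $b=1$. With $g=U/s\le\min\{1,m\}$,

$$4\big(\mathcal K_{s,1}(\Gamma_\circ)+\Lambda\big)=1+(m-1)^2+\frac{4s^2}{s^2+1/2}(m-g)(1-g)\le1+(m+1-2g)^2.$$

Lemma 3 gives $R_\vartheta\le\Lambda\le H_\vartheta(m)$, hence $m-2g+\vartheta\le0$. So $0\le m+1-2g\le\delta$. The right side is therefore at most $1+\delta^2$, which is at most $4\Lambda$ by (11). □

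**Lemma 6.** *For $\epsilon\in(0,1]$ there is $W\in C^1(\mathbb R^n\times\mathbb R^n)$ with the following properties, where $S=\|p\|^2+\|u\|^2$ and the constants do not depend on $n$. We have $|W(p,u)|=O(S)$ and $\|\nabla W\|=O(\sqrt S)$, and $\nabla W$ is $O(1/\epsilon)$-Lipschitz. For all $p,u,w$ and $\chi\in[\vartheta,1]$,*

$$\langle\nabla W(p,u),(-u,w)\rangle+\chi(\|u\|^2-\|w\|^2)\le\Lambda\|p\|^2+2\big(\|w\|^2-\langle p,w\rangle\big)_++O\big(\epsilon(S+\|w\|^2)\big).\tag{13}$$

*Proof.* Let $\Gamma$ be the Gram matrix of $(p,u)$, and let $\varrho$ be a smooth probability density supported in the unit disc. Set

$$W(p,u)=\int\Psi\big(Z(\Gamma)+\epsilon S\zeta\big)\varrho(\zeta)\,d\zeta.$$

For $S>0$ this equals $S\,\Psi_\epsilon(Z(\Gamma)/S)$, where $\Psi_\epsilon$ is the mollification of $\Psi$ at scale $\epsilon$. The gradient of $\Psi_\epsilon$ is $O(1)$ and its Hessian is $O(1/\epsilon)$. The chain rule and $2$-homogeneity give the regularity claims.

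Since (13) is affine in $\chi$, we may take $\chi\in\{\vartheta,1\}$. By continuity we may take $S>0$. In the direction $(-u,w)$, the derivative of $S$ is $O(S+\|w\|^2)$, and that of $Z(\Gamma)$ is

$$\dot Z=\big(\langle u,w\rangle+\tfrac12\langle p,u\rangle,\ \langle p,w\rangle-\|u\|^2\big).$$

For almost every $\zeta$, we have $Z(\Gamma)+\epsilon S\zeta=a\,z(s)$ with $a>0$, and $\nabla\Psi=(e,\ell)$ at that point. Completing the square in $w$ gives

$$(e,\ell)\cdot\dot Z+\chi(\|u\|^2-\|w\|^2)-\Lambda\|p\|^2+\lambda\big(\langle p,w\rangle-\|w\|^2\big)\le\mathcal K_{s,\chi}(\Gamma).$$

Choose $\Gamma'\succeq0$ of norm $O(\epsilon S)$ with $Z(\Gamma')=\epsilon S\zeta$. This is possible because $Z$ is onto and its kernel contains $\Gamma_\circ\succ0$. Lemma 5, applied to $\Gamma+\Gamma'$, gives $\mathcal K_{s,\chi}(\Gamma)\le-\mathcal K_{s,\chi}(\Gamma')=O(\epsilon S)$. Differentiating $W$ under the integral sign and averaging over $\zeta$ proves (13). □

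**Proof of Theorem 2(a) for $\mathcal S$.** Use the corrector $W(p,\nabla F(x))$. Let $(\tilde p,\tilde u)$ be any point of the segment from $(p,u)$ to $(p^+,u^+)$. By (5) and (6), it is within $O(\epsilon\sqrt{\mathcal E})$ of $(p,u)$, and

$$(\Delta p,\Delta u)=h\,(-\tilde u,w)+O(\epsilon h\sqrt{\mathcal E}),\qquad\|w\|^2-\langle\tilde p,w\rangle\le O(\epsilon\mathcal E).$$

Integrating (13) along the segment, with $\|\nabla W\|=O(\sqrt{\mathcal E})$, gives

$$\Delta W\le h\big[\Lambda\|p\|^2-\chi(\|u\|^2-\|w\|^2)\big]+O(\alpha\mathcal E).$$

Lemma 1 and (6) give

$$\Delta\mathcal E\le\tfrac12h\bar h\,\chi(\|u\|^2-\|w\|^2)-\eta h\|p\|^2+O(\epsilon\alpha\mathcal E).$$

The terms containing $\chi$ cancel in $\mathcal E+\frac12\bar hW$, and we obtain

$$\Delta\big(\mathcal E+\tfrac12\bar hW\big)\le\eta h\Big(\frac{c\Lambda}2-1\Big)\|p\|^2+O(\epsilon\alpha\mathcal E).$$

For $c=2(1-\tau)/\Lambda$ this implies (7), and Lemma 2 concludes the proof. □

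### A.6 Proof of Theorem 2(b) for $\mathcal S$

The bound $D\ge\frac12h_1^2\|w\|^2$ is tight when a step meets all of its curvature at its beginning. We build a function on which this nearly happens in both directions of travel. Throughout, $o(1)$ refers to $\epsilon\to0$, uniformly in $r\in(0,1]$.

*A reference orbit.* Let $c=2(1+\tau)/\Lambda$. Fix a profile whose quotient in (4) exceeds $2/c$, and put $X(t)=\int_0^t\varphi$. Let $F_0$ be the even $C^2$ function with $F_0(0)=0$, $F_0''(X(t))=\nu(t)$, and $F_0''=\nu(T)$ beyond $X(T)$. Then $F_0'(X)=-\dot\varphi$. So $(X,\varphi)$ is a quarter of a $4T$-periodic orbit $\mathcal O$, of energy $\frac12$, of the system

$$\dot x=p,\qquad\dot p=-F_0'(x).$$

The speed on $\mathcal O$ is $\bar p(x)=\sqrt{1-2F_0(x)}$.

By dominated convergence, we can fix $\bar x\in(0,X(T))$, $\zeta\in(0,\delta/2)$ and a continuous even function $\bar\chi:\mathbb R\to[\vartheta+\zeta,1-\zeta]$ such that

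$$\mathcal I=\oint_{\mathcal O}\Big[\frac c2\bar\chi(x)\big(F_0'(x)^2-\omega(x)p^2\big)-p^2\Big]dt>0,\qquad
\omega(x)=\begin{cases}F_0''(x)^2,&|x|<\bar x,\\ F_0''(x),&|x|\ge\bar x.\end{cases}\tag{14}$$

Indeed, it suffices to take $\bar x$ close to $X(T)$ and $\bar\chi$ close in $L^1(dt)$ to the maximizer in (4). These choices do not depend on $\epsilon$.

*The objective.* Put $z_0=-\bar x$ and $z_{i+1}=z_i+\bar h\bar\chi(z_i)\bar p(z_i)$, for as long as $z_{i+1}\le\bar x$. Let $F'$ be continuous and equal to $F_0'$ at every $z_i$ and outside the cells $[z_i,z_{i+1}]$. Inside a cell, give $F'$ slope $1$ on $[z_i,z_i']$ and slope $\mu/L$ on $[z_i',z_{i+1}]$. Such a point $z_i'$ exists because $\mu/L\le\epsilon^2<\min F_0''$, and

$$z_i'-z_i=\big(F_0''(z_i)+o(1)\big)(z_{i+1}-z_i).$$

Normalize $\min F=0$. Then $f=LF\in\mathcal S$, and both $F'-F_0'$ and $F-F_0$ are uniformly $O(\epsilon)$.

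*One round.* A round starts from a state with $\mathcal E=\frac12+O(\epsilon)$, uses steps with $\chi\in[\vartheta+\zeta/2,1]$, and ends when the sum of the steps $h$ reaches $4T$. It has $O(1/\epsilon)$ steps, so $\mathcal E=\frac12+O(\epsilon)$ throughout, by Lemma 1. Each step satisfies

$$(\Delta x,\Delta p)=h\,(p,-F_0'(x))+O(\epsilon h).$$

By the discrete Gronwall inequality, the iterates stay within $O(\epsilon)$ of a solution moving along $\mathcal O$, however the steps are chosen. In particular, they visit $(-\bar x,\bar x)$ a bounded number of times. During a visit they move monotonically, with $|p|=\bar p(x)+O(\epsilon)$.

The default choice is $\chi=\bar\chi(x)$. During a visit, call *nodes* the points $z_i$ if $p>0$, and the points $z_i'$ if $p<0$. In both cases, consecutive nodes near $x$ are $(1+o(1))\bar h\bar\chi(x)\bar p(x)$ apart. Let $n_0=\lceil8/\delta\rceil$. Unless the visit starts within $2n_0\bar h$ of its exit point, we depart from the default in two ways.

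1. We first take $n_0$ equal steps, with a common $\chi\in[1-\delta/2,1]$, and land on a node. The distance covered is continuous in $\chi$ and equals $(1+o(1))n_0\chi\bar h\bar p(x)$. Its range has length at least $(4-o(1))\bar h\bar p(x)$, so a suitable $\chi$ exists.
2. We then step from each node to the next, until the last one. This requires $\chi=\bar\chi(x)+o(1)$, which is admissible.

By Taylor's formula, $D$ is the integral of $F''(y)|y-x|$ over the segment between $x$ and $x^+$. On a step between nodes, in either direction, the curvature is $1$ on the first fraction $F_0''(x)+o(1)$ of the way, and $\mu/L$ on the rest. On a step outside $(-\bar x,\bar x)$, the curvature is $F_0''(x)+o(1)$ throughout. In both cases,

$$D=\tfrac12h^2p^2\big(\omega(x)+o(1)\big).$$

Only $O(1)$ steps of the round are of neither kind, and together they change the energy by $O(\epsilon^2)$. Summing Lemma 1 over the round gives a Riemann sum for the piecewise continuous integrand in (14). Therefore

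$$\mathcal E_{\rm end}-\mathcal E_{\rm start}=\eta\,(\mathcal I+o(1))>0,$$

uniformly in the starting phase.

*The schedule.* Start from $x_0=v_0$ with $F(x_0)=\frac12$, and repeat the following rule. If $\mathcal E\le\frac12$, run one round. Otherwise, take one step with $\chi=1$.

A single step multiplies the energy by $1+O(\epsilon^2)$, and a round increases it. By induction, every round starts with $\mathcal E\in[\frac12-O(\epsilon^2),\frac12]$. Hence $\mathcal E\ge\frac14$ at all iterations.

The resulting sequence is a fixed $(\vartheta,\bar\alpha)$-schedule, bounded away from zero. If $x_k\to x^\star$, then $p_k=(x_{k+1}-x_k)/h_1\to0$, and so $\mathcal E\to0$. This contradiction completes the proof of Theorem 2. □
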